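# WAVELET BASES CLOSED UNDER DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

SUMMARY. The derivative of a finite Fourier expansion is again a finite Fourier expansion, whereas the usual wavelet methods pass to a second system in order to differentiate. This article asks whether one wavelet basis can be enough. Call a dyadic multiwavelet system on the real line *closed* if the derivative of each element is a finite linear combination of elements. For every $0\le s<1$ we construct a closed Riesz basis, generated by one compactly supported wavelet, that is arbitrarily close to orthonormal and is stable in the Sobolev spaces $H^u$, $0\le u\le s$. If $s<1/2$ and a Schwartz wavelet is allowed, the derivative of each element can be a multiple of a single element. The bound $1$ is sharp: for any finite number of generators, and with no assumption on their decay, the span of a closed Riesz basis is not dense in $H^1$. Hence no orthogonal or biorthogonal multiwavelet is closed, and finite expansions in a closed Riesz basis cannot consistently estimate every smooth signal together with its derivative. Redundancy removes the obstruction. For any prescribed $s$ there is a closed frame in which, under Gaussian white noise, one Efromovich–Pinsker estimator and its derivatives attain the minimax rates over Sobolev classes of order at most $s$.

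*AMS subject classification.* Primary 42C40; secondary 62G05, 42C15.

*Key words and phrases.* Derivative estimation, differentiation matrix, frame, multiwavelet, Riesz basis, Sobolev space, universal estimator, vaguelette.

## 1. Introduction

An estimator of a signal is called universal if it is optimal and its derivatives are optimal estimators of the derivatives of the signal. The Efromovich–Pinsker (EP) Fourier estimator is universal, see Efromovich (1998). Efromovich (2001) attributes this to the fact that differentiation does not lead out of the Fourier basis, and he recommends multiwavelets because they can imitate that property.

How far can the imitation go? Can differentiation preserve a single wavelet basis? If a uniwavelet cannot do this, does it help to add streams? Three examples show what is involved.

The first is the trigonometric basis. The derivative of an element is a multiple of another element, the basis is orthonormal, and partial sums of a smooth periodic signal converge together with their derivatives.

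The second is the cristina family of biwavelets used in Efromovich (2001). Here the derivative of a wavelet is a wavelet of a rougher member of the family. The reported Riesz bounds are $0.81$ and $1.27$, so the basis is nearly orthonormal. But each differentiation changes the basis and the filter bank.

The third is the compactly supported solution of $\mathrm{up}'(t)=2\,\mathrm{up}(2t+1)-2\,\mathrm{up}(2t-1)$, see Rvachev (1990). Its derivative $\psi$ has zero mean and satisfies $\psi'(t)=4\psi(2t+1)-4\psi(2t-1)$. Thus differentiation preserves the span of the dyadic dilates and shifts of $\psi$. The identity does not tell us whether a signal and its derivative can be approximated together from this span.

So there are three desirable properties: closure under differentiation, being a Riesz basis, and simultaneous approximation of a signal and its derivative. The trigonometric basis has all three, and classical smooth wavelets have the last two. We show that each of the other two pairs is attained by a compactly supported uniwavelet, and that no dyadic multiwavelet has all three. Moreover, we find exactly where the conflict begins. A closed basis can be stable up to any Sobolev order smaller than one, and no finite number of streams allows it to reach order one. For closure under the $\nu$th derivative the critical order is $\nu$.

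Section 2 gives definitions and reviews earlier work. Closed bases are presented in Section 3. Section 4 contains the impossibility theorem and its consequences. Section 5 treats closed frames and the EP estimator. All proofs are in the Appendix.

## 2. Definitions and Review of Known Results

Write $g_{j,k}(t)=2^{j/2}g(2^jt-k)$ and $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$. Let $\Psi$ consist of $r\ge1$ functions from $L_2=L_2(\mathbb R)$, and let $\Phi$ be another finite subset of $L_2$. A multiwavelet system is either

$$\{\psi_{j,k}:\ \psi\in\Psi,\ j,k\in\mathbb Z\}\tag{2.1}$$

or

$$\{\phi_{0,k}:\ \phi\in\Phi,\ k\in\mathbb Z\}\cup\{\psi_{j,k}:\ \psi\in\Psi,\ j\ge0,\ k\in\mathbb Z\}.\tag{2.2}$$

No refinement equation is assumed, and complex scalars are allowed. The *span* $\mathcal E$ of a system is the set of finite linear combinations of its elements.

A system is a *Riesz sequence* with bounds $0<c_1\le c_2<\infty$ if the squared $L_2$ norm of every such combination lies between $c_1$ and $c_2$ times the sum of the squared moduli of its coefficients. It is a *Riesz basis* if also $\mathcal E$ is dense in $L_2$. A *biorthogonal multiwavelet* is a Riesz basis whose dual basis is a system of the same form. This includes all orthonormal multiwavelet bases.

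For real $u$, the Sobolev space $H^u$ and the sequence space $\ell^u$ are defined by the norms

$$\|f\|_u^2=\frac1{2\pi}\int\max(1,|\xi|)^{2u}|\hat f(\xi)|^2d\xi,\qquad |c|_u^2=\sum_{j,k}\max(1,2^j)^{2u}|c_{j,k}|^2 .$$

We write $\|f\|=\|f\|_0$, and $C$ denotes finite constants that may change from line to line. A uniwavelet $\psi$ is *stable in $H^u$* if $c\mapsto\sum_{j,k\in\mathbb Z}c_{j,k}\psi_{j,k}$ is an isomorphism of $\ell^u$ onto $H^u$. Stability implies that the span is dense in $H^u$.

DEFINITION. Let $\nu$ be a positive integer. A system is *$\nu$-closed* if $\mathcal E\subset H^\nu$ and $f^{(\nu)}\in\mathcal E$ for every $f\in\mathcal E$. It is *closed* if it is $1$-closed.

The expansion of the derivative of an element may involve both finer and coarser scales, and its length may depend on the element.

Let us review what is known. Lemarié-Rieusset (1992) showed that differentiation takes a smooth multiresolution analysis into another one, and Lakey, Massopust and Pereyra (1998) did this for multiwavelets. The estimators of Donoho (1995), Abramovich and Silverman (1998), Efromovich (2001) and Efromovich *et al.* (2004) all work with a pair of systems.

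In numerical analysis, Beylkin (1992) obtained banded representations of projections of the derivative. Dijkema and Stevenson (2010) constructed multiwavelets with exactly sparse mass and stiffness matrices. These results do not give a finite expansion of a derivative in the basis itself. Iserles and Webb (2019, 2026) study orthonormal systems with a tridiagonal differentiation matrix, such as the Hermite functions. Such systems are closed, but they are not wavelet systems.

Two lines of work are closest to ours. The first concerns differential equations with a dilated argument. Cooklev, Berbecel and Venetsanopoulos (2000) used them to construct a wavelet for the continuous transform. Pravica, Randriampiry and Spurr (2009) showed that a solution of $K'(t)=K(qt)$ generates a wavelet *frame*, and in 2018 they studied Schwartz solutions of higher order equations of this type.

The second is due to Chumachenko, Lukomskii and Terekhin (2017). By repeatedly integrating Walsh functions they obtain Haar-type spline Riesz bases of $L_2(0,1)$, with bounds that do not depend on the order of the spline. The limit of their recursion is a rescaled derivative of Rvachev's function, so we regard the bare existence of a closed Riesz sequence as implicit in their work.

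To our knowledge the following are new: nearly orthonormal closed bases, a wavelet Riesz basis with a one-term differentiation rule, the exact Sobolev range, and the impossibility theorem.

## 3. Closed Wavelet Bases

We look for a uniwavelet satisfying

$$\psi^{(\nu)}(t)=\sum_m a_m\psi(qt-m),\qquad q=2^l,\tag{3.1}$$

where $l$ is a positive integer and only finitely many of the real numbers $a_m$ are nonzero. Then

$$(\psi_{j,k})^{(\nu)}=2^{j\nu-l/2}\sum_m a_m\psi_{j+l,\,qk+m},\tag{3.2}$$

so the system (2.1) is $\nu$-closed. To differentiate an expansion one upsamples its coefficients, applies a finite filter and moves them $l$ scales up.

THEOREM 1. *Let $\nu$ and $M$ be positive integers, $0\le s<\nu$ and $0<\varepsilon<1$. There is a real, compactly supported, infinitely differentiable $\psi$ with at least $M$ vanishing moments such that:*

*(i) an equation of the form (3.1) holds;*

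*(ii) $\{\psi_{j,k}:j,k\in\mathbb Z\}$ is a Riesz basis of $L_2$ with bounds $1-\varepsilon$ and $1+\varepsilon$;*

*(iii) $\psi$ is stable in $H^u$ for all $0\le u\le s$.*

If compact support is relaxed to rapid decay, then on a shorter Sobolev range the Fourier rule can be reproduced literally.

THEOREM 2. *Let $\nu$ be a positive integer, $0\le s<\nu-1/2$ and $0<\varepsilon<1$. There are $q=2^l$, $a>0$ and a real Schwartz function $\psi$, with all moments vanishing, such that (ii) and (iii) of Theorem 1 hold and $\psi^{(\nu)}(t)=a\psi(qt)$. In particular,*

$$(\psi_{j,k})^{(\nu)}=a2^{j\nu-l/2}\,\psi_{j+l,\,qk}.\tag{3.3}$$

For $\nu=1$ this is an almost orthonormal wavelet basis in which every derivative of every element is a multiple of another element.

Both wavelets are perturbations of a Meyer wavelet; for perturbation of wavelet bases in general see Favier and Zalik (1995). The differential equation forces additional components at frequencies of order $q^{\pm1},q^{\pm2},\dots$, and the task is to make all of them small at once. A single coefficient spreads the high-frequency components over wide bands, which costs half a derivative in our estimate. A long filter confines them to a few short intervals. We do not know whether $\nu-1/2$ is the best bound for a one-term rule. The bound $\nu$ in Theorem 1 is the best possible, as we show next.

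## 4. Recovery of the Derivative in a Closed Basis

THEOREM 3. *Suppose that a system (2.1) or (2.2), with any finite number of generators, is a Riesz sequence in $L_2$ and is $\nu$-closed. Then its span is not dense in $H^\nu$.*

Nothing is assumed about support, decay, vanishing moments or an underlying multiresolution analysis. Together with Theorem 1 this gives an exact criterion. For $s\ge0$, *a $\nu$-closed multiwavelet Riesz basis with span dense in $H^s$ exists if and only if $s<\nu$*, and when it exists one generator is enough.

COROLLARY 1. *No orthonormal or biorthogonal multiwavelet is $\nu$-closed for any $\nu\ge1$.*

The elements of a $\nu$-closed system are infinitely differentiable, so this is evident for wavelets of finite smoothness. The corollary also excludes Meyer-type multiwavelets and all other smooth ones. In the language of Iserles and Webb, the differentiation matrix of an orthonormal multiwavelet basis contained in $H^1$ always has a column with infinitely many nonzero entries. It also follows that the duals of the bases of Section 3 are not wavelet systems.

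COROLLARY 2. *Under the assumptions of Theorem 3 there are a real, compactly supported, infinitely differentiable signal $f$ and a number $c>0$ such that every estimator $\tilde f$ with values in the span satisfies*

$$\|\tilde f-f\|^2+\|\tilde f^{(\nu)}-f^{(\nu)}\|^2\ge c,$$

*whatever the observations are.*

Thus the change of basis in the vaguelette–vaguelette method of Efromovich (2001) is necessary. No design of a dyadic multiwavelet Riesz basis can avoid it and still give exact, finite and consistent recovery of the derivative.

## 5. Asymptotic Properties of the EP Estimator in a Closed Frame

The remaining possibility is to allow redundancy.

THEOREM 4. *For every $s>0$ there are a real, compactly supported, infinitely differentiable $\psi$ satisfying (3.1) with $\nu=1$, and real functions $\rho_{j,k}\in L_2$, with the following properties. For $0\le u\le s$, $c\in\ell^u$, $f\in H^u$ and $d_{j,k}=\int f\rho_{j,k}$,*

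$$\Big\|\sum_{j,k}c_{j,k}\psi_{j,k}\Big\|_u\le C|c|_u,\qquad |d|_u\le C\|f\|_u,\qquad f=\sum_{j,k}d_{j,k}\psi_{j,k}\ \text{ in }H^u.\tag{5.1}$$

*Moreover, for all $j\in\mathbb Z$ and $t\in\mathbb R$,*

$$\sum_k\rho_{j,k}^2(t)\le C2^j.\tag{5.2}$$

By Theorem 3, for $s\ge1$ this frame cannot be a Riesz basis.

Consider the filtering model

$$dY(t)=f(t)dt+n^{-1/2}dW(t),\qquad0\le t\le1,\tag{5.3}$$

where $W$ is a standard Brownian motion. Let $\mathcal F(\alpha,Q)$ be the class of real functions on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $\|f\|_\alpha^2\le Q$. The empirical coefficients $\tilde d_{j,k}=\int_0^1\rho_{j,k}\,dY$ are unbiased, with variances $v_{j,k}/n$, where $v_{j,k}=\int_0^1\rho_{j,k}^2$. As with prefiltered multiwavelets, their errors are in general correlated and nonstationary.

Let $T_0$ consist of all indices of the scales $j\le0$. For $j\ge1$ let $T_j$ consist of the indices of scale $j$. By (5.2) we may choose finite blocks $T_{jn}\subset T_j$ such that $\sum_{\iota\in T_j\setminus T_{jn}}v_\iota\le n^{-1}$. Set

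$$V_j=n^{-1}\sum_{\iota\in T_{jn}}v_\iota,\qquad \tilde\Theta_j=\sum_{\iota\in T_{jn}}\tilde d_\iota^{\,2},\qquad\tilde\lambda_j=\Big(1-\frac{V_j}{\tilde\Theta_j}\Big)I\big(\tilde\Theta_j>16(V_j+2^jn^{-1})\big),$$

where $I(\cdot)$ is the indicator. The estimator, of the type introduced by Efromovich and Pinsker (1984), is

$$\tilde f_n=\sum_{0\le j\le\log_2n}\tilde\lambda_j\sum_{\iota\in T_{jn}}\tilde d_\iota\psi_\iota.\tag{5.4}$$

It depends on neither $\alpha$, $Q$ nor the order of the derivative to be recovered.

THEOREM 5. *Consider model (5.3) and the frame of Theorem 4. Every derivative of $\tilde f_n$ is a finite linear combination of the functions $\psi_{j,k}$. For $0<\alpha\le s$, $Q>0$ and every integer $0\le\mu<\alpha$,*

$$\sup_{f\in\mathcal F(\alpha,Q)}E\{\|\tilde f_n^{(\mu)}-f^{(\mu)}\|^2\}\le Cn^{-2(\alpha-\mu)/(2\alpha+1)}.\tag{5.5}$$

These are the classical minimax rates, see Efromovich (1999, ch. 7). Once Theorem 4 is available, the risk calculation is the standard one for block shrinkage. Its point here is that one set of weights and one compactly supported wavelet serve the signal and all these derivatives.

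## Conclusion

A wavelet Riesz basis can be closed under differentiation. It can also be compactly supported, almost orthonormal and stable up to any Sobolev order below one. It cannot approximate all smooth signals together with their first derivatives, and additional streams do not change this. A universal wavelet estimator with an exact finite differentiation rule therefore needs either a second basis, as in the cristina family, or a system that is not a Riesz basis, such as the frame of Section 5. Our constructions are existence results. They use a large $q$ and, in the compactly supported case, long filters, and their numerical performance has not been studied.

## Appendix

For $g\in L_2$ put $S_gc=\sum_{j,k}c_{j,k}g_{j,k}$ and $S_g^*f=(\langle f,g_{j,k}\rangle)_{j,k}$. For $m\in\mathbb Z$ let $\Gamma_m=\{2^m\le|\xi|<2^{m+1}\}$. For a measurable $G$ define

$$b_m(G)=\operatorname*{ess\,sup}_\xi\Big(\sum_{k:\ \xi+2\pi k\in\Gamma_m}|G(\xi+2\pi k)|^2\Big)^{1/2},\qquad N_u(G)=\sum_m\max(1,2^{mu})\,b_m(G).$$

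The functional $N_u$ is subadditive and monotone in $|G|$. Also $N_u\le N_s$ for $0\le u\le s$.

**PROOF OF THEOREM 1.** We use two lemmas, which are verified afterwards.

LEMMA 1. *For every real $u$,*

$$\|S_gc\|_u\le2^{|u|}N_u(\hat g)|c|_u,\qquad|S_g^*f|_u\le2^{|u|}N_{-u}(\hat g)\|f\|_u.$$

LEMMA 2. *Let $\theta$ be real, with $\hat\theta$ infinitely differentiable and supported in $\{1/2\le|\xi|\le9\}$. Let $\nu,M$ be positive integers, $s\ge0$ and $\eta>0$. Assume that either (a) $s<\nu$, or (b) $\hat\theta(\xi)=0$ for $|\xi|>\pi$. Then there is a real, compactly supported, infinitely differentiable $\psi$ with at least $M$ vanishing moments that satisfies an equation (3.1) and $N_s(\hat\psi-\hat\theta)<\eta$. In case (b) we may also require $N_{-1}(\hat\psi-\hat\theta)<\eta$.*

Let $\theta$ be a Meyer wavelet. It is real, $\{\theta_{j,k}\}$ is an orthonormal basis of $L_2$, and $\hat\theta$ is infinitely differentiable and supported in $\{2\pi/3\le|\xi|\le8\pi/3\}$; see Meyer (1992). By Lemma 1, $S_\theta:\ell^u\to H^u$ and its inverse $S_\theta^*$ are bounded uniformly in $0\le u\le s$. For $u=0$ they are unitary.

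Take $\psi$ from Lemma 2(a). Then $S_\psi-S_\theta=S_{\psi-\theta}$ has norm at most $2^s\eta$ from $\ell^u$ to $H^u$. For small $\eta$ this gives the bounds in (ii), and a Neumann series shows that $S_\psi$ is an isomorphism for all $0\le u\le s$. Theorem 1 follows.

*Proof of Lemma 1.* Suppose first that $\hat g$ vanishes outside $\Gamma_m$, and put $f_j=\sum_kc_{j,k}g_{j,k}$. Plancherel's identity and periodization give $\|f_j\|^2\le b_m^2(\hat g)\sum_k|c_{j,k}|^2$. The functions $\hat f_j$ are supported in the disjoint sets $\Gamma_{m+j}$, and on $\Gamma_{m+j}$

$$\max(1,|\xi|)^u\le2^{|u|}\max(1,2^{mu})\max(1,2^j)^u.$$

This proves the first inequality for such $g$. The general case follows by splitting $\hat g$ over the sets $\Gamma_m$. The second inequality is the dual of the first one applied with $-u$.

*Proof of Lemma 2.* We may assume that $M\ge2$. In case (a) fix $0<\beta<1$ with $2\beta<\nu-s$. In case (b) put $\beta=2$. Let $q=2^l\ge64$ and $\delta=q^{-M-1}$. In Steps 1 and 2 the constants do not depend on $q$.

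*Step 1. A solution with an infinite filter.* Take an even, infinitely differentiable $\chi$ with $0\le\chi\le1$, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Set

$$g(\xi)=\hat\theta(\xi)+q^{-\beta}(i\xi)^M(\xi^2+\delta^2)^{(\beta-M)/2}\chi(\xi).$$

The second term is at most $q^{-\beta}|\xi|^\beta\chi(\xi)$ in modulus. Hence

$$N_s(g-\hat\theta)\le Cq^{-\beta},\quad\text{and in case (b) also}\quad N_{-1}(g-\hat\theta)\le Cq^{-\beta}.\tag{A.1}$$

Write $g(\xi)=(i\xi)^Mg_0(\xi)$. The function $g_0$ is smooth, and it is positive on $[-1/4,1/4]$. Define a $2\pi$-periodic function $B$ by

$$B(\omega)=\Big(\frac{i\omega}{1-e^{-i\omega}}\Big)^\nu\frac{g_0(q\omega)}{g_0(\omega)}\quad\text{for }|\omega|\le\tfrac14,\qquad B(\omega)=0\quad\text{for }\tfrac14<|\omega|\le\pi.$$

It vanishes for $9/q<|\omega|\le\pi$, so it is smooth. Also $B(0)=1$ and $B(-\omega)=\overline{B(\omega)}$.

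For any continuously differentiable $2\pi$-periodic $P$ with $P(0)=1$ put

$$A_P(\omega)=q^{M+\nu}(1-e^{-i\omega})^\nu P(\omega),\qquad G_P(\xi)=g_0(0)(i\xi)^M\prod_{j\ge1}\Big(\frac{1-e^{-i\xi/q^j}}{i\xi/q^j}\Big)^\nu P(\xi/q^j).$$

The product converges uniformly on bounded sets, and

$$(i\xi)^\nu G_P(\xi)=A_P(\xi/q)\,G_P(\xi/q).\tag{A.2}$$

For $|\xi|\le\pi q$ the function $g$ satisfies the same equation with $P=B$. For $|\xi|\le q/4$ this is the definition of $B$, and for $q/4<|\xi|\le\pi q$ both sides vanish. Iterating and using the continuity of $g_0$ at zero, we get

$$G_B(\xi)=g(\xi),\qquad|\xi|\le\pi q.\tag{A.3}$$

*Step 2. High frequencies.* Let $\Omega_m=\{\pi q^m<|\xi|\le\pi q^{m+1}\}$, $m\ge0$. In case (b), $G_B$ vanishes on $\Omega_0$. By (A.2) it then vanishes on every $\Omega_m$, so $G_B=g$.

Consider case (a). If $|\omega|\le\delta$, then $0<g_0(q\omega)\le g_0(\omega)$, and therefore $|A_B(\omega)|\le q^{M+\nu}\delta^\nu\le1$. If $\delta\le|\omega|\le9/q$, then $|g(\omega)|\ge2^{-M/2}q^{-\beta}|\omega|^\beta$, and therefore

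$$|A_B(\omega)|=|q\omega|^\nu\frac{|g(q\omega)|}{|g(\omega)|}\le Cq^{2\beta}|q\omega|^{\nu-\beta}\le Cq^{2\beta}.$$

Thus $|A_B|\le Cq^{2\beta}$ everywhere, and (A.2)–(A.3) give

$$\sup_{\Omega_m}|G_B|\le C(Cq^{2\beta-\nu})^m.\tag{A.4}$$

We claim that $\{\xi\in\Omega_m:G_B(\xi)\ne0\}$ lies in $[-9q^m,9q^m]$ and is covered by $3^m$ intervals of length $18$. For $m=0$ this follows from (A.3). Let $m\ge1$, $\xi\in\Omega_m$ and $G_B(\xi)\ne0$. By (A.2), $G_B(\xi/q)\ne0$ and $|\xi-2\pi qk|\le9$ for some integer $k$. So $|\xi|\le 9q^m$, and $2\pi k$ is within $9/q$ of an interval of the preceding cover. Since $18+18/q<6\pi$, each such interval admits at most three values of $k$. The claim follows by induction.

For $m\ge1$, the part of an interval of length $18$ that lies in $\Omega_m$ meets at most two of the dyadic annuli. It contains at most three points of any coset of $2\pi\mathbb Z$. Hence (A.4) and the claim yield, for large $q$,

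$$N_s(G_B-g)\le C\sum_{m\ge1}\big(3Cq^{s+2\beta-\nu}\big)^m.$$

The right side tends to zero as $q\to\infty$. In view of (A.1), in both cases we can now fix $q$ such that $N_s(G_B-\hat\theta)<\eta/2$. In case (b) we also arrange that $N_{-1}(G_B-\hat\theta)<\eta/2$.

*Step 3. Passing to a finite filter.* Choose trigonometric polynomials $P_p(\omega)=\sum_kc_{pk}e^{-ik\omega}$ with real coefficients such that $P_p(0)=1$, and $P_p\to B$, $P_p'\to B'$ uniformly as $p\to\infty$. Fejér means of $B$ corrected by constants will do. Since $|P_p(\omega)-1|\le C|\omega|$ uniformly in $p$, we have $G_{P_p}(\xi)/\xi^M\to G_B(\xi)/\xi^M$ uniformly on bounded sets.

The functions $A_{P_p}$ are uniformly bounded, so (A.2) gives $\sup_{\Omega_m}|G_{P_p}|\le C^{m+1}q^{-m(m+1)/2}$. Thus $G_{P_p}$ and $G_B$ decrease faster than any power of $|\xi|$, uniformly in $p$.

It follows that the $m$th term of the series defining $N_s(G_{P_p}-G_B)$ tends to zero as $p\to\infty$ and is bounded by $C2^{-|m|}$. The same is true for $N_{-1}$, because $M\ge2$. By dominated convergence we can fix $P=P_p$ for which both sums are smaller than $\eta/2$.

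Define $\psi$ by $\hat\psi=G_P$. It is real and infinitely differentiable. The entire function $\zeta(z)=((1-e^{-iz})/(iz))^\nu P(z)$ has exponential type and $\zeta(0)=1$, so $|\zeta(z)|\le e^{C|z|}$. Hence $G_P$ is entire of exponential type, and $\psi$ has compact support by the Paley–Wiener theorem. The factor $\xi^M$ gives the vanishing moments. Finally, (A.2) is the Fourier transform of (3.1) with $A_P(\omega)=q^{-1}\sum_ma_me^{-im\omega}$. Lemma 2 is proved.

**PROOF OF THEOREM 2.** Let $\theta$ be the Meyer wavelet and fix $0<\beta<\nu-s-1/2$. For $q=2^l\ge64$ define

$$\hat\psi(\xi)=\sum_{m\in\mathbb Z}\gamma_m\,(i\xi/q^m)^{-\nu m}\,\hat\theta(\xi/q^m),\qquad\gamma_m=q^{\beta m-\nu m(m+1)/2}.\tag{A.5}$$

The $m$th term is supported in $\{2q^m\le|\xi|\le9q^m\}$. For fixed $q$ and $p$, its $p$th derivative is bounded by $C^{|m|+1}q^{-\nu m^2/2}$. Hence $\hat\psi$ is a Schwartz function with a zero of infinite order at the origin. It has Hermitian symmetry, so $\psi$ is real.

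Since $\gamma_{m+1}q^{\nu(m+1)}=q^\beta\gamma_m$, a shift of the index in (A.5) gives $(i\xi)^\nu\hat\psi(\xi)=q^\beta\hat\psi(\xi/q)$. This is the equation $\psi^{(\nu)}(t)=q^{1+\beta}\psi(qt)$.

The term $m=0$ in (A.5) is $\hat\theta$. The $m$th term is bounded by $C9^{\nu|m|}\gamma_m$, with $C$ independent of $q$, and it meets at most four dyadic annuli. For $m\ge1$ we have $\gamma_m\le q^{(\beta-\nu)m}$, and the support contains at most $Cq^m$ points of a coset of $2\pi\mathbb Z$. For $m\le-1$ we have $\gamma_m\le q^{-\beta|m|}$, and the support lies in $[-1,1]$. Therefore

$$N_s(\hat\psi-\hat\theta)\le C\sum_{m\ge1}\big(9^\nu q^{\beta+s+1/2-\nu}\big)^m+C\sum_{m\ge1}\big(9^\nu q^{-\beta}\big)^m,$$

which tends to zero as $q\to\infty$. Properties (ii) and (iii) now follow as in the proof of Theorem 1.

**PROOF OF THEOREM 3.** Write $Df=f^{(\nu)}$, $\tau f(t)=f(t-1)$ and $\Delta f(t)=2^{1/2}f(2t)$. Then $D\Delta=2^\nu\Delta D$ and $\tau\Delta=\Delta\tau^2$. Since $D\mathcal E\subset\mathcal E$, every element of $\mathcal E$ belongs to all Sobolev spaces.

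Let $\mathcal E_+$ be the span of the wavelets with $j\ge0$, and let $\mathcal E_-$ be the span of the remaining elements. The proof studies the space

$$F=\mathcal E_++D\mathcal E_++D^2\mathcal E_++\cdots\subset\mathcal E,$$

where only finite sums are taken. We first show by an algebraic count that $F$ is not dense in $L_2$. We then show that density of $\mathcal E$ in $H^\nu$ would force $F$ to be dense in $L_2$.

The spaces $\mathcal E_+$, $\Delta\mathcal E_+$, $F$ and $\Delta F$ are invariant under $\tau^{\pm1}$. So they are modules over the integral domain $\mathcal A=\mathbb C[\tau,\tau^{-1}]$. Also $\Delta\mathcal E_+\subset\mathcal E_+$ and $\Delta F\subset F$. The *rank* of an $\mathcal A$-module is the maximal number of $\mathcal A$-linearly independent elements. It equals the rank of a submodule plus the rank of the quotient.

Let $K_j$ be the field of rational functions of $e^{i\xi/2^j}$. Then $K_j\subset K_{j+1}$, and we put $K=\bigcup_jK_j$. Measurable functions of $\xi$, modulo null sets, form a vector space over $K$. Put $\sigma G(\xi)=G(\xi/2)$, so that $\sigma K_j=K_{j+1}$. We need two more lemmas, which are proved at the end.

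LEMMA 3. *If $f\ne0$ belongs to all Sobolev spaces, then the functions $\sigma^j\hat f$, $j\in\mathbb Z$, are linearly independent over $K$.*

LEMMA 4. *Under the assumptions of Theorem 3, for every $J\ge0$ there is $C_J$ such that $\|Df\|\le C_J\|f\|$ for all $f\in\mathcal E$ whose expansion contains no wavelets with $j\ge J$.*

*Step 1. The rank $\kappa$ of $F/\mathcal E_+$ is finite.* For a system (2.2) this is clear, because $F/\mathcal E_+$ is a submodule of $\mathcal E/\mathcal E_+$, which is generated by $\Phi$.

Consider a system (2.1). Let $\mathcal R$ be the skew Laurent ring of finite sums $\sum_j\omega_j\sigma^j$ with $\omega_j\in K$, multiplied as operators. It is a left and right principal ideal domain (McConnell and Robson 1987, s. 1.4). Over such a ring every finitely generated torsion-free module is free (Jacobson 1943, ch. 3).

Let $X$ be the $\mathcal R$-module generated by $\{\hat\psi:\psi\in\Psi\}$. After clearing denominators, each element of $X$ is a $K$-multiple of the Fourier transform of a function that belongs to all Sobolev spaces. By Lemma 3, $X$ is torsion-free. Thus there are finitely many $x_p\in X$ such that the functions $\sigma^jx_p$, $j\in\mathbb Z$, form a basis of $X$ over $K$. Call the coefficients of $\sigma^jx_p$ the coordinates of order $j$.

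Choose $m$ so large that, for each $\psi\in\Psi$, the coordinates of $\hat\psi$ of order $j$ belong to $K_{j+m}$ and vanish for $|j|>m$. The Fourier transform of $\psi_{j',k}$ is $2^{-j'/2}e^{-ik\xi/2^{j'}}\sigma^{j'}\hat\psi$. Its coordinates of order $j$ therefore vanish for $|j-j'|>m$ and belong to $K_{j+m}$. Consequently, for every $f\in\mathcal E$ the coordinates of $\hat f$ of order $j$ belong to $K_{j+m}$. If $f\in\mathcal E_-$, they vanish for $j\ge m$.

Now let $f\in F\cap\mathcal E_-$, and let $\omega\ne0$ be a coordinate of $\hat f$ of order $j$. Since $\tau f\in F\subset\mathcal E$, both $\omega$ and $e^{-i\xi}\omega$ belong to $K_{j+m}$. Hence $e^{-i\xi}\in K_{j+m}$. All elements of $K_{-1}$ have period $\pi$, so $j\ge-m$.

Thus $\hat f$ is a combination of the finitely many functions $\sigma^jx_p$, $-m\le j<m$, with coefficients in $K_{2m}$. The field $K_{2m}$ has finite dimension over $K_0$. So the Fourier transforms of the elements of $F\cap\mathcal E_-$ lie in a space of finite dimension over $K_0$. A linear relation over $K_0$ becomes a relation over $\mathcal A$ when denominators are cleared. Every class in $F/\mathcal E_+$ has a representative in $F\cap\mathcal E_-$, and we conclude that $\kappa<\infty$.

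Fix $f_1,\dots,f_\kappa\in F$ that are independent modulo $\mathcal E_+$. For each $f\in F$ there is a nonzero $p\in\mathcal A$ such that

$$pf\in\mathcal E_++\mathcal Af_1+\dots+\mathcal Af_\kappa.\tag{A.6}$$

*Step 2. The inequality $\kappa<r$.* The module $\mathcal E_+/\Delta\mathcal E_+$ has rank $r$, because the wavelets are linearly independent. The module $\Delta F/\Delta\mathcal E_+$ is isomorphic to $F/\mathcal E_+$ with $\tau$ acting as $\tau^2$. Its rank is $2\kappa$, because $\mathcal A$ is free of rank two over $\mathbb C[\tau^2,\tau^{-2}]$. Computing the rank of $F/\Delta\mathcal E_+$ in two ways, we obtain

$$\operatorname{rank}(F/\Delta F)=r-\kappa.\tag{A.7}$$

In particular, $\kappa\le r$.

Suppose that $\kappa=r$. Let $X_0$ be the $K$-span of $\hat f_1,\dots,\hat f_\kappa$ and $\hat\psi$, $\psi\in\Psi$. By (A.6), the Fourier transforms of elements of $F$ lie in $\sum_{j\ge0}\sigma^jX_0$. Hence those of elements of $\Delta F$ lie in $\sum_{j\ge1}\sigma^jX_0$. By (A.7), each element of $F$ is taken into $\Delta F$ by a nonzero element of $\mathcal A$. Therefore, for some $L$,

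$$X_0\subset\sigma X_0+\dots+\sigma^LX_0.$$

Applying this inclusion repeatedly, we get for every $J\ge0$

$$X_0+\sigma X_0+\dots+\sigma^JX_0\subset\sigma^{J+1}X_0+\dots+\sigma^{J+L}X_0.$$

The right side has dimension at most $2rL$ over $K$. By Lemma 3 the left side has dimension at least $J+1$. This is impossible for large $J$, so $\kappa<r$.

*Step 3. $F$ is not dense in $L_2$.* We use a dimension count of the kind familiar from Auscher (1995). Let $R$ be the orthogonal projection onto $\mathcal E_+^\perp$. It commutes with $\tau$. Fix $J\ge1$. For $g\in L_2$ and almost every $\xi\in[0,2\pi2^{-J})$, define the fiber $g[\xi]=(\hat g(\xi+2\pi2^{-J}k))_{k\in\mathbb Z}$, a square-summable sequence.

By (A.6), for $f\in F$ the Fourier transform of $Rf$ is a combination of the Fourier transforms of $Rf_1,\dots,Rf_\kappa$ with $2\pi$-periodic coefficients. Let $Z(\xi)$ be the span of the restrictions of $(Rf_1)[\xi],\dots,(Rf_\kappa)[\xi]$ to the $2^J$ residue classes of $k$ modulo $2^J$. Then $(Rf)[\xi]\in Z(\xi)$ almost everywhere, and $\dim Z(\xi)\le\kappa2^J$.

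Suppose that $F$ is dense in $L_2$. Convergence in $L_2$ implies almost everywhere convergence of the fibers along a subsequence. Hence $(Rg)[\xi]\in Z(\xi)$ almost everywhere, for each $g\in L_2$.

The full family (2.1) is a Riesz sequence. This is so in case (2.2) as well, because a power of the unitary operator $\Delta$ moves any finite subfamily to the scales $j\ge0$. Thus the distance from a finite combination of wavelets with $j<0$ to $\mathcal E_+$ is at least a fixed multiple of the norm of its coefficients. This means that $\{R\psi_{j,k}:\psi\in\Psi,\ -J\le j<0,\ k\in\mathbb Z\}$ is a Riesz sequence.

This family consists of the shifts by $2^J\mathbb Z$ of the $r(2^J-1)$ functions with $0\le k<2^{J+j}$. If the lattice shifts of finitely many functions form a Riesz sequence, then the fibers of these functions are linearly independent almost everywhere (de Boor, DeVore and Ron 1994). Hence $r(2^J-1)\le\kappa2^J$ for every $J$, which contradicts Step 2. We conclude that

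$$Y=F^\perp\ne\{0\}.\tag{A.8}$$

*Step 4. Density of $\mathcal E$ in $H^\nu$ contradicts (A.8).* Write $f\in\mathcal E$ as $f_-+f_+$ with $f_\pm\in\mathcal E_\pm$. The Riesz property gives $\|f_-\|\le C\|f\|$. Since $Df_+\in F$, Lemma 4 yields for $y\in Y$

$$|\langle Df,y\rangle|=|\langle Df_-,y\rangle|\le C\|f\|\,\|y\|.$$

Assume that $\mathcal E$ is dense in $H^\nu$. Then the bound on $|\langle Df,y\rangle|$ extends to all $f\in H^\nu$. Therefore $Y\subset H^\nu$ and

$$\|Dy\|\le C\|y\|,\qquad y\in Y.\tag{A.9}$$

For $f\in F$ we have $\langle f,Dy\rangle=(-1)^\nu\langle Df,y\rangle=0$, so $DY\subset Y$. Hence the closed space $\Delta Y=(\Delta F)^\perp$ is invariant under $D$ and $\tau^{\pm1}$.

Fix $f\in F$. By (A.7) there are $p_0,\dots,p_r\in\mathcal A$, not all zero, such that $\Lambda=\sum_{m=0}^rp_mD^m$ takes $f$ into $\Delta F$. The operator $\Lambda$ is the Fourier multiplier with the entire symbol $\sum_mp_m(e^{-i\xi})(i\xi)^{\nu m}$. Along a suitable progression $\xi_0+2\pi k$ this symbol is a nonzero polynomial in $k$. So its zeros are isolated, and $\Lambda$ is injective.

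The formal adjoint $\Lambda^*$ is also a polynomial in $D$ and $\tau^{\pm1}$, so both $\Lambda$ and $\Lambda^*$ map $\Delta Y$ into itself. If $z\in\Delta Y$ is orthogonal to $\Lambda^*\Delta Y$, then $\Lambda z$ lies in $\Delta Y$ and is orthogonal to it, whence $z=0$. Thus $\Lambda^*\Delta Y$ is dense in $\Delta Y$. But $\langle f,\Lambda^*z\rangle=\langle\Lambda f,z\rangle=0$ for all $z\in\Delta Y$. Hence $f\perp\Delta Y$.

Since $f\in F$ was arbitrary, $\Delta Y\subset Y$. Now (A.9) gives, for $y\in Y$ and all $j\ge0$,

$$2^{j\nu}\|Dy\|=\|D\Delta^jy\|\le C\|y\|.$$

So $Dy=0$ and $y=0$, contrary to (A.8). It remains to verify the lemmas.

*Proof of Lemma 3.* The lemma is a version of the principle that finite two-scale equations limit smoothness, see Daubechies and Lagarias (1991). Suppose that there is a nontrivial relation. After clearing denominators and rescaling $\xi$ by a power of two, it takes the form

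$$\sum_{j=0}^Lp_j(\xi)G(2^j\xi)=0\quad\text{almost everywhere}.$$

Here $G$ is a dilate of $\hat f$, the $p_j$ are $2\pi$-periodic trigonometric polynomials, and $p_0\not\equiv0$. If $L=0$, then $G=0$. Otherwise put

$$U(\xi)=\max_{0\le j<L}|G(2^j\xi)|,\qquad w=1+\sum_{j\ge1}|p_j|/|p_0|.$$

Then $U(\xi)\le w(\xi)U(2\xi)$, and so

$$U(\xi)\le\exp\Big\{\sum_{j=0}^{m-1}\ln w(2^j\xi)\Big\}\,U(2^m\xi).\tag{A.10}$$

The function $\ln w$ is nonnegative, periodic and integrable over a period. The integral of $m^{-1}\sum_{j=0}^{m-1}\ln w(2^j\xi)$ over a period does not depend on $m$. By Fatou's lemma, the lower limit of these averages is finite almost everywhere.

On the other hand, for each positive integer $p$,

$$\sum_{m\ge0}\int|2^m\xi|^{2p}U^2(2^m\xi)\,d\xi=2\int|\xi|^{2p}U^2(\xi)\,d\xi<\infty.$$

Thus for almost every $\xi$ we have $2^{pm}U(2^m\xi)\to0$ for all $p$. Letting $m\to\infty$ in (A.10) along a subsequence that realizes the lower limit, we get $U=0$ almost everywhere. This contradicts $f\ne0$.

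*Proof of Lemma 4.* Every element $g$ of the system satisfies $\|\sum_kc_k\tau^kg\|^2\le C_g\sum_k|c_k|^2$. For a function $\phi_{0,k}$ or a wavelet with $j\ge0$, its integer shifts are distinct elements of the system. For a wavelet with $j<0$, they split into $2^{-j}$ families, each of which is a shifted copy of a part of the system.

The same bound therefore holds for every $g\in\mathcal E$, and in particular for $D\psi$ and $D\phi$. By scaling,

$$\Big\|D\sum_kc_k\psi_{j,k}\Big\|\le C2^{j\nu}\Big(\sum_k|c_k|^2\Big)^{1/2}.$$

Sum over the generators and over $j<J$, and use the lower Riesz bound. Lemma 4, and with it Theorem 3, is proved.

**PROOF OF COROLLARY 1.** Suppose that a biorthogonal multiwavelet is $\nu$-closed. Let $\bar{\mathcal E}$ be the closure of $\mathcal E$ in $H^\nu$. For $J\ge0$, let $\mathcal V_J$ be the closure in $L_2$ of the functions described in Lemma 4. That lemma gives $\mathcal V_J\subset\bar{\mathcal E}$.

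The space $\mathcal V_J$ is the orthogonal complement of the dual wavelets with $j\ge J$, so it is invariant under shifts by $2^{-J}\mathbb Z$. These spaces increase and their union contains $\mathcal E$. Hence $\bar{\mathcal E}$ is invariant under all dyadic shifts and, by continuity, under all shifts.

Let $g\in H^\nu$ be orthogonal to $\bar{\mathcal E}$ in $H^\nu$, and let $f\in\mathcal E$. The integrable function $\max(1,|\xi|)^{2\nu}\hat g\,\overline{\hat f}$ then has zero Fourier transform, so it vanishes almost everywhere. Thus $g$ is orthogonal to $\mathcal E$ in $L_2$, and $g=0$. So $\bar{\mathcal E}=H^\nu$, which contradicts Theorem 3.

**PROOF OF COROLLARY 2.** Real, compactly supported, infinitely differentiable functions span a dense subspace of $H^\nu$. By Theorem 3, one of them has positive distance from $\mathcal E$ in $H^\nu$. It remains to note that $\|g\|_\nu^2\le\|g\|^2+\|g^{(\nu)}\|^2$.

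**PROOF OF THEOREM 4.** Take a real, even, infinitely differentiable $\hat\theta$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_j\hat\theta^2(2^j\xi)=1$ for $\xi\ne0$. Its support lies in $[-\pi,\pi]$, so Parseval's identity on each scale shows that $S_\theta S_\theta^*$ is the identity.

Take $\psi$ from Lemma 2(b) with $\nu=1$. By Lemma 1, for small $\eta$ the operator $S_{\psi-\theta}S_\theta^*$ has norm at most $1/2$ on $H^u$ for $u=-1$ and for $0\le u\le s$. Hence $\Pi=(S_\psi S_\theta^*)^{-1}$ is given by a Neumann series and is bounded on all these spaces. It preserves real functions and commutes with $\Delta$.

Put $\rho_{j,k}=\Pi^*\theta_{j,k}$, where the adjoint is taken in $L_2$. Then $d=S_\theta^*\Pi f$ and $S_\psi d=f$, so (5.1) follows from Lemma 1.

By duality $\Pi^*$ is bounded on $H^1$. For a finite sequence with $\sum_kc_k^2=1$, the Sobolev inequality and Lemma 1 give

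$$\Big|\sum_kc_k\rho_{0,k}(t)\Big|\le C\Big\|\Pi^*\sum_kc_k\theta_{0,k}\Big\|_1\le C.$$

This is (5.2) for $j=0$. The general case follows from $\rho_{j,k}=\Delta^j\rho_{0,k}$.

**PROOF OF THEOREM 5.** The first assertion follows from (3.2). To prove (5.5), fix $j$. Let $\mathbf d$ and $\tilde{\mathbf d}=\mathbf d+\mathbf e$ be the vectors of true and empirical coefficients in $T_{jn}$, and let $|\cdot|$ be the Euclidean norm. Put $t_j=V_j+2^jn^{-1}$. By (5.2), $t_j\le C2^jn^{-1}$.

The vector $\mathbf e$ is centered Gaussian, with $E|\mathbf e|^2=V_j$ and $E|\mathbf e|^4\le3V_j^2$. By the dual form of $|d|_0\le C\|f\|$, the eigenvalues of its covariance matrix are at most $Cn^{-1}$. Since $2t_j^{1/2}-V_j^{1/2}\ge(2^j/n)^{1/2}$, the Gaussian concentration inequality gives, for some $c>0$,

$$P(|\mathbf e|>2t_j^{1/2})\le\exp(-2c2^j).\tag{A.11}$$

The definition of $\tilde\lambda_j$ implies that $(1-\tilde\lambda_j)|\tilde{\mathbf d}|\le4t_j^{1/2}$. Hence $|\tilde\lambda_j\tilde{\mathbf d}-\mathbf d|\le|\mathbf e|+4t_j^{1/2}$, and the risk of the block is always at most $Ct_j$.

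If $|\mathbf d|\le2t_j^{1/2}$, then $\tilde\lambda_j=0$ outside the event in (A.11). On that event we apply the Cauchy–Schwarz inequality. Combining the two bounds, we get

$$E|\tilde\lambda_j\tilde{\mathbf d}-\mathbf d|^2\le C\min(|\mathbf d|^2,t_j)+Ct_j\exp(-c2^j).\tag{A.12}$$

For $f\in\mathcal F(\alpha,Q)$, (5.1) gives $\sum_{\iota\in T_j}d_\iota^2\le C2^{-2j\alpha}$. Also $d_\iota^2\le Qv_\iota$, so the coefficients in $T_j\setminus T_{jn}$ contribute at most $C\min(2^{-2j\alpha},n^{-1})$. These bounds, (A.12) and (5.1) with $u=\mu$ yield

$$E\|\tilde f_n-f\|_\mu^2\le C\sum_{j\ge0}2^{2j\mu}\Big[\min(2^{-2j\alpha},2^jn^{-1})+2^jn^{-1}e^{-c2^j}\Big]+C\sum_{j>\log_2n}2^{-2j(\alpha-\mu)}.$$

Splitting the first sum at $2^j=n^{1/(2\alpha+1)}$ gives (5.5). Theorem 5 is proved.
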